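# A CONVERSE TO THE PROXY SURFACE METHOD FOR TRANSLATION-INVARIANT KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy surface method compresses the far field of a cluster of sources by sampling it on a surrounding surface. Green's identity explains its accuracy when the kernel solves an elliptic equation. We prove a converse for translation-invariant kernels in dimension $d\ge2$, taking the far field to be the whole exterior of a box or ball. For asymptotically smooth kernels, three properties are equivalent: finitely many derivatives on some piecewise analytic surface control the error with a Hölder estimate; the numerical rank is $O(\log^{d-1}(1/\varepsilon))$; and the kernel solves a constant-coefficient elliptic equation away from the origin. If the kernel is also real and vanishes at infinity, then boundary values alone control the error linearly if and only if the kernel solves such an equation of second order with a maximum principle. The main step is an analogue of Kronecker's theorem. It derives a differential equation at infinity from the rank bound, assuming only continuity away from the origin and decay of some derivative of the kernel.

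**Key words.** proxy surface method, interpolative decomposition, numerical rank, kernel matrix, Kronecker's theorem

## 1. Introduction

Fast algorithms for dense kernel matrices replace the interaction between a cluster of points and its far field by a low-rank matrix. Their cost depends on how the rank grows with the accuracy $\varepsilon$. For general analytic kernels in $\mathbb R^d$, polynomial interpolation gives rank $O(\log^d(1/\varepsilon))$ on separated bounded domains [9]. For the Laplace kernel, multipole expansions give $O(\log^{d-1}(1/\varepsilon))$ [8]. The *proxy surface method* [4, 13] realizes this saving without an explicit expansion. It samples the far field on a surface and computes an interpolative decomposition (ID) of the samples.

Xing and Chow [20] observed that the method works for the Laplace kernel and fails for a Gaussian, and they asked under what conditions proxy points work. They gave a sufficient condition, together with a scheme that searches for suitable points throughout the far-field domain. This leaves open when a surface is enough. Current algorithms use one surface for Green's functions of elliptic equations, and an annulus or a growing number of shells for other kernels [6, 7, 14]. To our knowledge, it has not been proved that the distinction is necessary. Some other kernels might admit a well-chosen surface, or reach the smaller rank by a different mechanism.

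In this paper, we settle the question for asymptotically smooth, translation-invariant kernels $K(x,y)=k(y-x)$ in dimension $d\ge2$. The far field is the whole exterior of a box or ball, and errors may grow polynomially with distance. The results are as follows.

1. Suppose $k$ is continuous away from the origin and some nonzero constant-coefficient differential operator maps it to a function that is $O(|x|^{-d-1})$ at infinity. If the rank is $O(\log^{d-1}(1/\varepsilon))$, even along a sequence $\varepsilon\to0$, then $k$ solves a nontrivial constant-coefficient equation outside a ball (Theorem 4.6).
2. For asymptotically smooth $k$, this rank bound, the existence of a proxy surface with Hölder error control, and an elliptic equation for $k$ are equivalent (Theorem 5.2).
3. If $k$ is also real and vanishes at infinity, then its values on the boundary of the far field control the error linearly exactly when $k$ solves a second-order elliptic equation with a maximum principle (Theorem 5.3).

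No radial symmetry, positivity, or closed form is assumed. The rank bound is needed for only one pair of domains.

## 2. Background

### 2.1. Kernels and numerical rank

Throughout, $d\ge2$, $\Omega\subset\mathbb R^d$ is an open box or ball, $\mathcal X\subset\Omega$ is compact with nonempty interior, and $\mathcal Y=\mathbb R^d\setminus\Omega$. The function $k:\mathbb R^d\setminus\{0\}\to\mathbb C$ is continuous. We write $\langle y\rangle=1+|y|$, $D=-i\nabla$, and $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. A polynomial $P$ is *elliptic* if its top homogeneous part has no real zero other than $0$.

**Definition 2.1.** For $\nu\ge0$, the *numerical rank* $r_\nu(\varepsilon)$ is the smallest $r$ such that, for all finite $X_0\subset\mathcal X$ and $Y_0\subset\mathcal Y$, some matrix $B$ of rank at most $r$ satisfies
$$|K(x,y)-B_{xy}|\le\varepsilon\langle y\rangle^\nu,\qquad x\in X_0,\ y\in Y_0 .$$

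The weight accommodates growing kernels and only weakens the hypotheses of our converse results.

**Definition 2.2.** The kernel is *asymptotically smooth* if there are $C,\kappa\ge0$ such that, for all $\alpha$ and $x\ne0$,
$$|\partial^\alpha k(x)|\le C^{|\alpha|+1}\alpha!\,|x|^{-|\alpha|}\big(|x|^\kappa+|x|^{-\kappa}\big).\tag{2.1}$$

This is a weak form of the usual hypothesis for hierarchical matrices [9]. It implies analyticity away from the origin. It holds for Gaussian, Matérn, multiquadric, power, logarithmic, and thin-plate kernels.

### 2.2. Proxy surface and related methods

Existing analyses give upper bounds on the error. They cover the three-dimensional Laplace kernel [21], complex-analytic kernels in the plane [12, 22], and general smooth kernels with adaptively selected points [20]. Goodwill, Hoskins, Gimbutas, and Wu [6] analyze a family of proxy shells for logarithmic kernels. Goodwill and Melia [7] use one surface with derivative data for higher-order elliptic kernels. For other kernels they expect one surface to be insufficient, and they observe that the required number of shells grows with the accuracy.

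The closest converse results concern exact rank. Kronecker's theorem says that a convolution kernel of finite rank in one variable solves a constant-coefficient ordinary differential equation. Andersson and Carlsson [1] treat finite rank in several variables. A single partial differential equation generally leaves the rank infinite, so it must be detected from a rate of approximation. There is also an analogy with Gaussian random fields, whose Markov property is related to the locality of the inverse covariance [15].

## 3. Proxy surfaces and error control

A *potential* is a finite sum $u(y)=\sum_i\mathbf c_i\,k(y-x_i)$ with $x_i\in\mathcal X$. Each row of the error of an ID approximation $K(X_0,Y_0)\approx UK(X_{\rm id},Y_0)$ consists of values of a potential,
$$e_i(y)=K(x_i,y)-u_i^TK(X_{\rm id},y).$$
Conversely, every potential is a multiple of such a function with the entries of $u_i$ bounded by one. A proxy method makes $e_i$ small at the proxy points and relies on this to make it small in $\mathcal Y$.

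A *proxy surface* is a set $\Gamma$, disjoint from $\mathcal X$, that is a finite union of images of $[-1,1]^{d-1}$ under maps analytic near this cube. Any finite family of boundaries of boxes or balls surrounding $\mathcal X$ is an example. Put $\|u\|_{\Gamma,s}=\max_{|\alpha|\le s}\max_\Gamma|\partial^\alpha u|$.

**Definition 3.1.** A proxy surface $\Gamma$ gives *Hölder control* if there are $C,\nu,s\ge0$ and $0<\beta\le1$ such that every potential satisfies
$$|u(y)|\le C\langle y\rangle^\nu\,\|\mathbf c\|_1^{1-\beta}\,\|u\|_{\Gamma,s}^{\beta},\qquad y\in\mathcal Y.\tag{3.1}$$
The kernel has *linear control* if (3.1) holds with $\Gamma=\partial\Omega$, $s=0$, and $\beta=1$.

The basic requirement on proxy points in [20, (3.6)] implies linear control if the points lie on $\partial\Omega$ and the constant is independent of the outer radius of the far field. Hölder control is much weaker. It allows several surfaces, derivative data, and the loss of a fixed fraction of the requested digits.

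**Proposition 3.2.** *If $k$ is analytic away from the origin and (3.1) holds, then $r_\nu(\varepsilon)=O(\log^{d-1}(1/\varepsilon))$.*

*Proof.* On each patch of $\Gamma$, the functions $\partial^\alpha k(\cdot-x)$, $|\alpha|\le s$, are holomorphic and bounded in a complex neighborhood of the parameter cube, uniformly in $x\in\mathcal X$. Chebyshev interpolation of degree $O(L)$ therefore has error at most $e^{-L}$. Fix $X_0$ and require these derivatives of $u$ to vanish at the Chebyshev points. This defines a space $V$ of vectors $\mathbf c$ of codimension $O(L^{d-1})$ on which
$$|u(y)|\le Ce^{-\beta L}\langle y\rangle^\nu\|\mathbf c\|_1 .$$
By duality, each column $K(X_0,y)$ is within $Ce^{-\beta L}\langle y\rangle^\nu$ of the annihilator of $V$ in the maximum norm. ∎

## 4. Rank analysis

In this section, we derive a differential equation from the following two assumptions.

* **(H1)** For some polynomial $P_0\ne0$, the distribution $P_0(D)k$ is a function of size $O(|x|^{-d-1})$ outside a ball.
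* **(H2)** For some $\nu$, $\ \liminf_{\varepsilon\to0}r_\nu(\varepsilon)/\log^{d-1}(1/\varepsilon)<\infty$.

The plan is to show that a Fourier transform associated with $k$ has a bounded number of poles on each line. A dimension count gives an approximate bound of this kind on typical lines at frequencies of order $\log(1/\varepsilon)$. Fixed frequencies occupy a vanishing part of that region, so most of the work is to transfer the bound to them.

Several devices are borrowed. The dimension count is Siegel's construction of auxiliary polynomials. Lemma 4.2 is an approximate form of the Bernstein–Siciak cross theorem [17], in the spirit of low-degree testing [16]. The determinants in Lemmas 4.3 and 4.4 follow the classical methods of Levi and Hadamard for counting poles (see [18] for the former).

### 4.1. Reduction to a Fourier transform

After a translation and a dilation, $\mathcal X\supset[-2,2]^d$. Let $\varphi$ be a tensor product of uniform B-splines of order $q=\deg P_0+2$ supported in $[0,1]^d$. Set $g=k*P_0(D)\varphi$ outside a large ball, and extend $g$ continuously inside. By (H1), $|g(x)|\le C\langle x\rangle^{-d-1}$. We normalize so that $\|g\|_1\le1$ and put $f=\hat g$. Then $f$ is continuous and $|f|\le1$.

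Fix a large $R_0$. For $x\in[-1,1]^d$ and $|y|\ge R_0$, the value $g(y-x)$ is an integral of $K(\cdot,y)$ over $\mathcal X$ against a bounded density. Riemann sums show that every matrix of such values is within $C\varepsilon\langle y\rangle^\nu$ of a matrix of rank at most $r_\nu(\varepsilon)$.

Given a finite $X_0\subset[-1,1]^d$, take the columns on a sufficiently fine net in $R_0\le|y|\le\rho$. For $\mathbf c$ in the left null space of the approximating matrix,
$$\int_{|y|\ge R_0}\Big|\sum_i\mathbf c_i\,g(y-x_i)\Big|dy\le C\big(\varepsilon\rho^{\nu+d}+\rho^{-1}\big)\|\mathbf c\|_1 .\tag{4.1}$$
Choose $\rho=\varepsilon^{-1/(\nu+d+1)}$. By (H2), for arbitrarily large $L$ and every $X_0$, the left side of (4.1) is at most $e^{-L}\|\mathbf c\|_1$ on a subspace of codimension at most $C_0L^{d-1}$.

Let $A$ be a large constant and put $m=\lfloor L/A\rfloor$. For the rest of this section, $|z|$ is the maximum norm on $\mathbb C^d$, $\mathbb D(a,\rho)$ is the polydisc of center $a$ and radius $\rho$, and $\|Q\|$ is the sum of the absolute values of the coefficients of a polynomial $Q$ on $\mathbb C^d$.

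Apply $\sin$ and $\arcsin$ componentwise. If $\deg Q\le m$, then
$$Q(\sin(\xi/m))=\sum_i\mathbf c_i\,e^{-ix_i\cdot\xi},\qquad x_i\in m^{-1}\mathbb Z^d\cap[-1,1]^d,\quad\|\mathbf c\|_1\le\|Q\|.$$
Let $w_Q(z)$ be the Fourier transform of $\mathbf 1_{\{\|y\|_2<R_0\}}\sum_i\mathbf c_i\,g(y-x_i)$, evaluated at $\xi=m\arcsin z$. Put $f_m(z)=f(m\arcsin z)$. The function $w_Q$ is holomorphic, and with $b=\pi\sqrt d\,R_0/2$,
$$|w_Q(z)|\le\|Q\|e^{bm|z|},\qquad z\in\mathbb D(0,1).\tag{4.2}$$
By (4.1), the polynomials of degree at most $m$ contain a subspace $\mathcal N$ of codimension at most $C_0(2Am)^{d-1}$ such that
$$|Qf_m-w_Q|\le e^{-Am}\|Q\|\quad\text{on }(-1,1)^d,\qquad Q\in\mathcal N.\tag{4.3}$$

### 4.2. Auxiliary polynomials

Unless indicated otherwise, the constants $c,C>0$ are independent of $A$ and $m$. A quantity is called *moderate* if it is at most $e^{C\sqrt A\,m}$, and *negligible* if it is at most $e^{-cAm}$, for all large $m$ in our sequence. For large $A$, any fixed positive power of a negligible quantity remains negligible after multiplication by a moderate one. We increase $A$ finitely many times and then fix it. All $o(\cdot)$ terms refer to $m\to\infty$ with $A$ fixed.

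**Lemma 4.1.** *In dimension at most $d$, let $Q$ be a polynomial of degree at most $n$, let $U$ be a polydisc or a real cube, and put $S=\sup_U|Q|$.*

(i) *If $v$ is holomorphic on $\mathbb D(a,\rho)$ with values in a normed space, $\|v\|\le B$, and $\|v\|\le\epsilon\le B$ on a subset of relative measure $\vartheta$, then $\|v(a)\|\le\epsilon^\vartheta B^{1-\vartheta}$.*

(ii) *The set where $|Q|<\eta^nS$ has relative measure at most $C\eta$ in $U$. Dilating a polydisc $U$ by $\lambda\ge1$ increases $S$ by at most the factor $\lambda^n$. If $U$ has radius $\rho\le1$ and center in $\mathbb D(0,1)$, then $S\ge(c\rho)^n\|Q\|$.*

(iii) *If $U=\mathbb D(a,\rho)$ and $v$ is holomorphic on $U$, then $S\,|v(a)|\le C^n\sup_U|Qv|$.*

*Proof.* Part (i) is the sub-mean value inequality for $\log\|v\|$. The first claim of (ii) is the Remez inequality of Brudnyi and Ganzburg [3], and the others are the standard growth bounds for polynomials. By (ii), the mean of $\log|Q|$ over $U$ is at least $\log S-Cn$. The sub-mean value inequality for $\log|v|$ then gives (iii). ∎

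Counting dimensions gives two kinds of elements of $\mathcal N$, all normalized to have norm one.

* There is $Q_0\in\mathcal N$ of degree at most $n=\lceil CAm^{1-1/d}\rceil$. Write $w_0=w_{Q_0}$. Note that $n\log m=o(m)$.
* For each $\theta\in\mathbb C^d$, there is $Q^\theta\in\mathcal N$ of degree at most $M=\lceil CA^{d-1}\rceil$ on every line parallel to $\theta$. Indeed, the polynomials with this property form a space of dimension at least $M(m-M)^{d-1}/(d-1)!$.

By Lemma 4.1(ii),
$$\operatorname{vol}\big\{z\in\mathbb D(0,1):|Q^\theta(z)|<e^{-\sqrt A\,m}\big\}\le Ce^{-\sqrt A}.\tag{4.4}$$

For $Q\in\mathcal N$ of norm one, the function $Qw_0-Q_0w_Q$ is at most $2e^{-Am}$ on the real cube and at most $2e^{bm}$ on the unit polydisc. The two-constants theorem, applied in one variable at a time, shows that
$$Qw_0-Q_0w_Q\ \text{ is negligible on }\mathbb D(0,1/2).\tag{4.5}$$

### 4.3. Removing the poles from most polydiscs

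Put $\delta=A^{-d}$, so that $M\delta\le C/A$.

**Lemma 4.2.** *For every $a\in\mathbb D(0,1/4)$ outside a set of volume at most $CM\delta^2$, there is a moderate holomorphic function $\Phi_a$ on $\mathbb D(a,\delta)$ such that $w_0-Q_0\Phi_a$ is negligible there.*

*Proof.* Let $\Lambda$ be a large constant depending only on $d$. Let $Z$ be the set of $z\in\mathbb D(0,1/3)$ for which at least one of the following holds:

* $|Q_0(z)|<e^{-m}$;
* $|Q^{e_j}(z)|<e^{-\sqrt A\,m}$ for some $j$;
* $Q^{e_j}(z+te_j)=0$ for some $j$ and some $|t|\le4\Lambda\delta$.

By Lemma 4.1(ii), (4.4), and the degree bound $M$, we have $\operatorname{vol}Z\le CM\delta^2$.

If $z\notin Z$, then $|Q^{e_j}|\ge2^{-M}e^{-\sqrt A\,m}$ on the disc $\{z+te_j:|t|\le2\Lambda\delta\}$. By (4.5), the function $h=w_{Q^{e_j}}/Q^{e_j}$ has the following property on this disc:
$$h\text{ is holomorphic and moderate, and }w_0-Q_0h\text{ is negligible}.\tag{4.6}$$

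By Fubini's theorem, $Z$ has relative measure at most $2^{-d-1}$ in $\mathbb D(a,\delta)$ for all $a$ outside a set of volume $CM\delta^2$. Fix such an $a$, and rescale so that $\mathbb D(a,\delta)$ becomes the unit polydisc.

An *$\ell$-slice* is obtained by fixing the last $d-\ell$ coordinates at values in the unit disc. Put $\rho_\ell=5^{d-\ell}$. We prove the following by induction on $\ell$.

> If $Z$ has relative measure at most $2^{-\ell-1}$ in the unit polydisc of an $\ell$-slice, then some function $\Phi$ has property (4.6) on the polydisc of radius $\rho_\ell$ in that slice.

For $\ell=0$ the slice is a point outside $Z$, and we take $\Phi=w_0/Q_0$.

For the induction step, write the variables as $(z',t)$. The $(\ell-1)$-slices satisfying the hypothesis correspond to a set $S$ of values of $t$ with relative measure at least $1/2$. Choose $N$ nodes $t_i\in S$ whose Vandermonde determinant is at least half its supremum in modulus. Their Lagrange polynomials $L_i$ are bounded by $2$ on $S$. By Lemma 4.1(ii), they are bounded by $C^N$ on $|t|\le5^d$, with $C$ depending only on $d$. Let $\Phi_i$ be the function supplied on the slice $t=t_i$, and set
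$$\Phi(z',t)=\sum_iL_i(t)\Phi_i(z').$$
We will take $N=\lfloor c_2Am\rfloor$ with $c_2$ small.

Each slice $t=t_i$ contains a point outside $Z$. Hence $|Q_0(z',t_i)|\ge e^{-2m}$ for all $i$, except on a set of $z'$ of relative measure $CNe^{-m/n}=o(1)$. Also, the unit disc over $z'$ lies entirely in $Z$ for at most a quarter of all $z'$. So for at least half of the $z'$ in the unit polydisc, these lower bounds hold and there is a function $h$ with property (4.6) on $|t|\le\Lambda$.

For such $z'$, division by $Q_0(z',t_i)$ shows that $|h(t_i)-\Phi_i(z')|\le e^{-c_1Am}$ for some $c_1>0$. We decrease $c_1$ so that this also bounds $w_0-Q_0h$. Hermite's formula for the interpolation error of $h$ now gives, for $|t|\le5^d$,
$$|w_0-Q_0\Phi|\le B\big((C/\Lambda)^N+C^Ne^{-c_1Am}\big),$$
where $B$ is moderate and $C$ is independent of $\Lambda$. Choose $c_2$ so small that $C^Ne^{-c_1Am}\le\Lambda^{-N}$.

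For all $|z'|<5\rho_\ell$ we have the cruder bound $BC^N$. Apply Lemma 4.1(i) on polydiscs of radius $3\rho_\ell$ in $z'$. For $|z'|<2\rho_\ell$ and $|t|\le 5^d$ this gives
$$|w_0-Q_0\Phi|\le B\,(C/\Lambda)^{\vartheta N}C^N,\qquad\vartheta=\vartheta(d)>0,$$
after enlarging $B$. For large $\Lambda$ this is at most $B2^{-N}$, which is negligible.

Finally, $|Q_0|\ge e^{-m}$ somewhere in the unit polydisc of the slice. Parts (ii) and (iii) of Lemma 4.1 then show that $\Phi$ is moderate on the polydisc of radius $\rho_\ell$. The case $\ell=d$ proves the lemma. ∎

### 4.4. Counting poles on complex lines

Put $J=192\,dM$. Let $\mathcal P_J$ be the space of polynomials in one variable of degree less than $J$, with the norm of the Hardy space $H^2$ of the unit disc. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 4.3.** *There is $\theta_*\in\mathbb D(0,1/4)$ with the following property. For every $|a|<\delta/16$ and $|\theta-\theta_*|<\delta/8$, there is a subspace of $\mathcal P_J$ of codimension less than $2M$ such that, for each unit vector $p$ in it, some $h\in H^2$ of moderate norm makes*
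$$p(t)\,w_0(a+t\theta)-Q_0(a+t\theta)\,h(t)$$
*negligible in $H^2$.*

*Proof.* Let $K_0=\lceil\pi/\delta\rceil$ and $\omega=e^{2\pi i/K_0}$. Multiplication by $\omega$ preserves volume, and $K_0\cdot CM\delta^2\le C/A$. So for large $A$ there is a $\theta_*$ such that Lemma 4.2 applies at all the points $\omega^l\theta_*$. Call the resulting functions $\Phi_l$.

Divide the unit circle into equal arcs $I_l$ centered at $\omega^l$. If $t\in I_l$, $|a|<\delta/8$, and $|\theta-\theta_*|<\delta/8$, then $a+t\theta\in\mathbb D(\omega^l\theta_*,\delta/2)$. Define $\phi(t)=\Phi_l(a+t\theta)$ on $I_l$, and let
$$H_a:\mathcal P_J\to L^2\ominus H^2,\qquad H_ap=\Pi_-(p\phi),$$
where $\Pi_-$ is the orthogonal projection. For fixed $\theta$, this operator is holomorphic in $a$, and its norm has a moderate bound $B$.

Let $Q=Q^\theta$. By (4.5) and Lemma 4.2, $Q_0(Q\Phi_l-w_Q)$ is negligible on $\mathbb D(\omega^l\theta_*,\delta)$. By Lemma 4.1, $Q\Phi_l-w_Q$ is negligible on the polydisc of half the radius. Since $w_Q(a+t\theta)$ lies in $H^2$, the vector $H_a\big(Q(a+t\theta)\,t^i\big)$ is negligible for $0\le i<J-M$.

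Suppose $|Q(a)|\ge e^{-\sqrt A\,m}$. Then multiplication by $Q(a+t\theta)$ on $\mathcal P_{J-M}$ is bounded below by $c_Je^{-\sqrt A\,m}$, with $c_J$ independent of $m$. Hence $\sigma_{M+1}(H_a)\le\epsilon$ with $\epsilon$ negligible, and the exterior power satisfies
$$\|\wedge^{2M}H_a\|\le B^M\epsilon^M.$$

By (4.4), such points $a$ fill at least half of any polydisc of radius $\delta/16$ in $\mathbb D(0,\delta/8)$ when $A$ is large. Lemma 4.1(i), applied to $\wedge^{2M}H_a$, gives
$$\sigma_{2M}(H_a)\le B^{3/4}\epsilon^{1/4}\qquad\text{for every }|a|<\delta/16 .$$
The right side is negligible, so $H_a$ is negligible on a subspace of codimension less than $2M$. For $p$ in this subspace take $h=p\phi-H_ap$. ∎

### 4.5. Counting poles on real lines

The next lemma passes from directions near $\theta_*$ to all directions. It uses Taylor coefficients of order about $m/\log m$, for which the change of direction costs only a factor $e^{o(m)}$.

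**Lemma 4.4.** *There is a constant $T$ such that, for all $\xi_0,\theta\in\mathbb R^d$ with $|\theta|\le1$, there are a nonzero $p\in\mathcal P_J$ and an entire function $h$ of exponential type at most $T$ with*
$$p(\tau)f(\xi_0+\tau\theta)=h(\tau),\qquad\tau\in\mathbb R .$$

*Proof.* **Step 1: a base point.** Let $a$ maximize $|Q_0|$ on the real cube of center $\xi_0/m$ and radius $m^{-2}$. Then $|Q_0(a)|\ge m^{-Cn}$. Markov's inequality gives $|\partial^\alpha Q_0(a)|\le(nm)^{2|\alpha|}|Q_0(a)|$, so $|Q_0|\ge|Q_0(a)|/2$ on $\mathbb D(a,m^{-5})$. On this polydisc, $F=w_0/Q_0$ is holomorphic and bounded by $e^{o(m)}$.

**Step 2: a small singular value in every direction.** Put
$$N=\Big\lfloor\frac{A^{3/4}m}{\log m}\Big\rfloor,\qquad E=m^N=e^{(A^{3/4}+o(1))m},\qquad\eta=\frac1{8d}.$$
Then $n=o(N)$. For complex $\theta$, let $\mathsf T(\theta)$ map $p\in\mathcal P_J$ to the Taylor coefficients of orders $N,\dots,N+n$ of $p(t)F(a+t\theta)$. Its entries are polynomials in $\theta$ of degree at most $N+n$. Cauchy's estimate gives $\|\mathsf T(\theta)\|\le E^6$ for $|\theta|\le1$.

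Suppose $|\theta-\theta_*|<\delta/8$, and take $p,h$ from Lemma 4.3. Then $pF-h$ is negligible on $|t|<m^{-5}$. Its Taylor coefficients up to order $N+n$ are at most $E^6$ times a negligible quantity, and those of $h$ are moderate. Therefore $\sigma_{2M}(\mathsf T(\theta))\le B$ with $B\ge1$ moderate, and
$$\|\wedge^J\mathsf T(\theta)\|\le E^{12M}B^J .$$
This exterior power is a polynomial in $\theta$ of degree at most $J(N+n)$. Extending the bound to all $|\theta|\le1$ costs a factor $(C/\delta)^{J(N+n)}=e^{o(m)}$. Since $12M/J=\eta/2$, for large $A$ we obtain
$$\sigma_J(\mathsf T(\theta))\le E^{\eta/2}Be^{o(m)}\le E^\eta,\qquad|\theta|\le1 .$$

**Step 3: a rational approximation.** Fix a real $\theta$ with $|\theta|\le1$ and a unit vector $p$ with $\|\mathsf T(\theta)p\|\le E^\eta$. Let $h$ be the Taylor polynomial of $pF$ of degree less than $N$. Along the line, consider
$$v=pw_0-Q_0h=Q_0(pF-h).$$
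Its Taylor coefficients vanish below order $N$. Those of orders $N$ to $N+n$ are at most $2^nE^\eta$. Those of order $l>N+n$ are coefficients of $pw_0$, so they are at most $\sqrt J\,e^{bm}2^l$. For large $A$, it follows that
$$|v(t)|\le E^{-\eta}e^{bm+o(m)}\le e^{-m},\qquad|t|\le m^{-2\eta}.$$

Set $t=\tau/m$ and $R=m^{1-2\eta}$, so that $n\log m=o(R)$. Multiply $p$ and $h$ by a common factor, at most $m^J$, so that $p$ has norm one as a polynomial in $\tau$. Call the results $p_m$ and $h_m$. Along the line $z=a+\tau\theta/m$,
$$|p_mw_0-Q_0h_m|\le m^Je^{-m},\qquad|\tau|\le R.\tag{4.7}$$
By (4.2), Lemma 4.1(iii), and $|Q_0(a)|\ge m^{-Cn}$,
$$|h_m(\tau)|\le e^{(b+1)R},\qquad|\tau|\le R/2.\tag{4.8}$$

Let $\mathcal E\subset[-R,R]$ be the set where $|Q_0|<e^{-m/2}$. By Lemma 4.1(ii), its length satisfies $R^2|\mathcal E|\to0$. By (4.3) and (4.7),
$$|h_m(\tau)-p_m(\tau)f_m(a+\tau\theta/m)|\le e^{-m/4},\qquad\tau\in[-R,R]\setminus\mathcal E.\tag{4.9}$$

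**Step 4: passage to the limit.** In the upper half-disc of radius $R/2$, consider the subharmonic function
$$\log\frac{|h_m(\tau)|}{(\sqrt J+1)\,|\tau+i|^J}.$$
It is at most $(b+1)R$ by (4.8). It is nonpositive on the diameter outside $\mathcal E$ by (4.9). At a point $|\tau|\le R/4$, the harmonic measure of the arc is at most $C\operatorname{Im}\tau/R$, and that of $\mathcal E$ is at most $(|\mathcal E|/\operatorname{Im}\tau)^{1/2}$. So the function is at most $T\operatorname{Im}\tau+o(1)(\operatorname{Im}\tau)^{-1/2}$, with $T$ depending only on $b$.

The lower half-disc is treated in the same way. Averaging over discs of radius one gives
$$|h_m(\tau)|\le C_J(1+|\tau|)^Je^{T|\operatorname{Im}\tau|},\qquad|\tau|\le R/4-1 .$$
Along a subsequence, $p_m\to p\ne0$ and $h_m\to h$ locally uniformly. Also $f_m(a+\tau\theta/m)\to f(\xi_0+\tau\theta)$ locally uniformly on $\mathbb R$. The lemma follows from (4.9). ∎

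### 4.6. Construction of the differential equation

We use two classical results on separate analyticity.

* **Bernstein's theorem** [2, 17]. A function on an open subset of $\mathbb R^d$ that extends holomorphically in each variable separately, with a uniform radius and a uniform bound, is real analytic.
* **Rothstein's theorem** [11, Theorem 4.1 and step (4) of its proof]. Let $\Psi(\theta,t)$ be holomorphic on $\mathbb D(0,1)\times\{|t|<r\}$, and suppose $\Psi(\theta,\cdot)$ continues meromorphically to $\mathbb C$ for every real $\theta$. Let $\{|t|<\varrho(\theta)\}$ be the largest Hartogs domain to which $\Psi$ continues meromorphically. Then $-\log\varrho$ is plurisubharmonic and $\varrho=\infty$ at real points. Since the real cube is not pluripolar, $\varrho\equiv\infty$.

**Lemma 4.5.** *There is a polynomial $P\ne0$ such that $Pf$ extends to an entire function of exponential type.*

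*Proof.* Since $f$ is bounded, the quotients $h/p$ in Lemma 4.4 have no real poles. So $f$ is analytic on every real line. For each integer $l\ge1$, consider the points $\xi$ at which all the functions $f(\xi+te_j)$ extend holomorphically to $|t|<1/l$ with bound $l$. These sets are closed by Montel's theorem, and they cover $\mathbb R^d$. By Baire's theorem and Bernstein's theorem, $f$ is analytic near some point, which we move to the origin.

Rothstein's theorem, applied to $f(t\theta)$, extends this germ to a meromorphic function on $\mathbb C^d$. Write it as $W/G$, where $W,G$ are entire and locally coprime, $G(0)=1$, and $G$ has no zeros in some $\mathbb D(0,r)$. On each real line through the origin, $W/G$ agrees with $f$.

The set $\{W=G=0\}$ has codimension at least two, so the cone over it is pluripolar. For almost every real $\theta$, the zeros of $G(t\theta)$ are therefore poles of $f(t\theta)$, and there are fewer than $J$ of them. The function
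$$\mathfrak n(\theta)=\frac1{2\pi}\int_0^{2\pi}\log|G(e^{i\gamma}\theta)|\,d\gamma$$
is continuous and plurisubharmonic. Jensen's formula gives $\mathfrak n(\theta)\le J\log^+(|\theta|/r)$ for almost every real $\theta$, and hence for every real $\theta$.

For complex $\theta$ and $|\lambda|=1$, we have
$$\theta+\lambda\bar\theta=\lambda^{1/2}\cdot2\operatorname{Re}(\lambda^{-1/2}\theta).\tag{4.10}$$
The maximum principle in $\lambda$ then gives $\mathfrak n(\theta)\le J\log^+(2|\theta|/r)$. Thus $G$ has at most $J$ zeros $t_i(\theta)$ on every complex line through the origin.

Write $\prod_i(1-t/t_i(\theta))=\sum_{j=0}^{J'}a_j(\theta)t^j$, where $J'$ is the largest number of zeros that occurs. By Hurwitz's theorem the $a_j$ are continuous. They are holomorphic where $a_{J'}\ne0$, because there all the zeros stay locally in a fixed disc. By Radó's theorem $a_{J'}$ is entire, and by Riemann's removable singularity theorem so are the other $a_j$. Each $a_j$ is homogeneous of degree $j$, so it is a polynomial. Put $P=\sum_ja_j$.

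For real $|\theta|\le1$, the function $P(t\theta)f(t\theta)$ is now entire. By Lemma 4.4 it has exponential type at most $T$. On the real axis it is bounded by $C(1+|t|)^J$, uniformly in $\theta$. The Phragmén–Lindelöf principle gives the uniform bound $C'e^{(T+1)|t|}$.

Hence the homogeneous Taylor term of degree $l$ of $Pf$ is at most $C'(e(T+1)/l)^l$ for real $|\theta|\le1$. By (4.10), it is at most $2^l$ times this for complex $|\theta|\le1$. The Taylor series therefore defines an entire function of exponential type, and this function equals $Pf$ on $\mathbb R^d$. ∎

The function $Pf$ has polynomial growth on $\mathbb R^d$. By the Paley–Wiener–Schwartz theorem [10], $P(D)g$ has compact support.

It remains to remove the spline. Let $V_0=P(D)P_0(D)k$, so that $V_0*\varphi=0$ outside a ball. Up to a constant factor, $\prod_j\partial_j^q\varphi$ acts by convolution as $\prod_j(S_j-1)^q$, where $S_j$ is translation by $e_j/q$. Let $V$ be a mollification of $V_0$. Then $V\to0$ at infinity by (H1), and $\prod_j(S_j-1)^qV=0$ outside a cube independent of the mollifier.

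If a function tends to zero at infinity and is annihilated by $S_j-1$ outside a cube, then it vanishes outside a slightly larger cube. Indeed, from each point outside the larger cube, one of the two rays parallel to $e_j$ avoids it. Removing the factors one at a time shows that $V_0=0$ outside a ball. We have proved the following.

**Theorem 4.6 (Converse rank bound).** *Let $d\ge2$, and let $k$ be continuous on $\mathbb R^d\setminus\{0\}$ and satisfy* (H1). *Then either $P(D)k=0$ outside a ball for some polynomial $P\ne0$, or*
$$\lim_{\varepsilon\to0}\frac{r_\nu(\varepsilon)}{\log^{d-1}(1/\varepsilon)}=\infty\qquad\text{for every }\nu\ge0 .$$

## 5. Characterization of kernels

In this section, $k$ is asymptotically smooth and is extended to a tempered distribution. Norms are Euclidean again. Assumption (H1) holds with $P_0=\xi_1^q$ for large $q$.

### 5.1. Hölder control

**Lemma 5.1.** *Suppose $k$ solves a nontrivial constant-coefficient equation on $\mathbb R^d\setminus\{0\}$ and is not a polynomial there. Then $\hat k=W/P$ away from the origin, where $W,P$ are coprime polynomials. The polynomial $P$ is elliptic of positive degree and has no real zero other than possibly $0$. Moreover, $P(D)k$ is a polynomial away from the origin.*

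*Proof.* Fix a large $q$ and an even $q'>q+\kappa+d$. For $|\gamma|\ge q$, the distribution $v=\partial_j^{|\gamma|-q}(x^\gamma k)$ is a function. By (2.1) and the Leibniz rule,
$$|\partial^\alpha v|\le C^{|\gamma|}|\gamma|!\,|x|^{q-|\alpha|}\big(|x|^\kappa+|x|^{-\kappa}\big),\qquad|\alpha|\le q'.$$
Split $v$ with a fixed cutoff, and integrate the outer part by parts $q'$ times. Choosing $j$ with $|\xi_j|$ largest gives
$$|\partial^\gamma\hat k(\xi)|\le C^{|\gamma|}|\gamma|!\,|\xi|^{q-|\gamma|}\big(1+|\xi|^{-q'}\big),\qquad\xi\ne0 .$$
So $\hat k$ is analytic away from the origin. It extends holomorphically to a ball of radius $c|\xi|$ about each real $\xi$ with $|\xi|\ge1$.

The equation for $k$ holds on $\mathbb R^d$ up to a combination of derivatives of the Dirac mass. Hence $\hat k$ is rational away from the origin, and we write it as $W/P$ in lowest terms. Then $P$ has no zeros at nonzero real points or in the balls above. Hurwitz's theorem, applied to $\lambda^{-\deg P}P(\lambda\xi)$ as $\lambda\to\infty$, shows that $P$ is elliptic.

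Finally, $P\hat k-W$ is supported at the origin, so $P(D)k$ is a polynomial away from the origin. In particular, $P$ is not constant. ∎

It follows that any nontrivial equation for $k$ yields an elliptic one, namely $\Delta^lP(D)k=0$ for large $l$. If $k$ is a polynomial, then $\Delta^lk=0$.

We next check that an elliptic equation $P(D)k=0$ of order $\mu$ gives Hölder control on $\partial\Omega$. Fix $q>\kappa+d+1$. Let $u$ be a potential with $\|\mathbf c\|_1=1$, and put $\tau=\|u\|_{\partial\Omega,\,q+\mu}\le C$. For $|\alpha|=q$, let $v=\mathbf 1_{\mathcal Y}\,\partial^\alpha u$. Then $\|v\|_1\le C$, and integration by parts over $\mathcal Y$ gives
$$|P(\xi)\hat v(\xi)|\le C\tau\langle\xi\rangle^\mu .$$
Thus $|\hat v|\le C\tau$ for large $\xi$. On a bounded set, $|\hat v|\le C\tau^{\beta}|P|^{-\beta}$ with $\beta=1/(2\mu)$, and $|P|^{-\beta}$ is locally integrable by Lemma 4.1(ii). So a mollification of $v$ at scale $h\le1$ is bounded by $C\tau^\beta h^{-d}$.

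Each $y\in\mathcal Y$ lies in a half-space contained in $\mathcal Y$, on which $v$ has bounded gradient. Hence $|v(y)|\le C(h+\tau^\beta h^{-d})$, and optimizing $h$ gives $|v(y)|\le C\tau^{\beta/(d+1)}$. Taylor's formula from the nearest point of $\partial\Omega$ yields
$$|u(y)|\le C\langle y\rangle^q\,\tau^{\beta/(d+1)},$$
which is (3.1).

Proposition 3.2 gives (a)$\Rightarrow$(b) below, and (b)$\Rightarrow$(c) is trivial. Theorem 4.6 and analytic continuation on the connected set $\mathbb R^d\setminus\{0\}$ give (c)$\Rightarrow$(d). We have just proved (d)$\Rightarrow$(e)$\Rightarrow$(a).

**Theorem 5.2 (Kernels admitting a proxy surface).** *Let $d\ge2$ and let $k$ be asymptotically smooth. The following are equivalent.*

(a) *Some proxy surface gives Hölder control.*

(b) *$r_\nu(\varepsilon)=O(\log^{d-1}(1/\varepsilon))$ for some $\nu$.*

(c) *$\liminf_{\varepsilon\to0}r_\nu(\varepsilon)/\log^{d-1}(1/\varepsilon)<\infty$ for some $\nu$.*

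(d) *$P(D)k=0$ on $\mathbb R^d\setminus\{0\}$ for some polynomial $P\ne0$.*

(e) *The same holds with an elliptic $P$.*

*In this case, $\partial\Omega$ itself gives Hölder control.*

The failure of (c) restricts every compression method. Suppose (d) fails, and fix any $C,\beta>0$ and $\nu\ge0$. For all sufficiently small $\tau$, some block $K(X_0,Y_0)$ has no approximation of rank at most $C\log^{d-1}(1/\tau)$ with error at most $\tau^\beta\langle y\rangle^\nu$. In particular, a scheme that uses $O(\log^{d-1}(1/\tau))$ proxy points per shell needs a number of shells tending to infinity.

### 5.2. Linear control

Now suppose $k$ has linear control and is not a polynomial. By Theorem 5.2, Lemma 5.1 applies. We show that $\mu=\deg P\le2$ by magnifying a boundary point.

By the Hahn–Banach theorem, for each $y\in\mathcal Y$ there is a measure $\omega_y$ on $\partial\Omega$, of total variation at most $C\langle y\rangle^\nu$, such that
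$$k(y-x)=\int k(z-x)\,d\omega_y(z),\qquad x\in\mathcal X .$$
This identity extends to all $x\in\Omega$ by analyticity, and it can be differentiated in $x$. So linear control holds for every constant-coefficient derivative of $k$, with sources anywhere in $\Omega$.

Choose coordinates so that a smooth point $z_0\in\partial\Omega$ has outer normal $e_d$, and write $\xi=(\xi',\xi_d)$. Since $W$ and $P$ are coprime, there are polynomials $U,V$ with $UW+VP=\mathsf R(\xi')\not\equiv0$. Put $k_1=D_1^qU(D)k$ with $q$ large. Then $k_1$ is integrable at infinity, and $\hat k_1$ differs by a polynomial from the continuous function $\xi_1^q\mathsf R(\xi')/P(\xi)$.

At infinity this function is a classical symbol of some order $\ell\ge1$. Its principal part is $\mathsf R_0(\xi')/P_\mu(\xi)$, where $\mathsf R_0$ and $P_\mu$ are the top homogeneous parts of $\xi_1^q\mathsf R$ and $P$. The standard kernel estimate for symbols [19, Chapter VI] gives
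$$k_1(x)=k_0(x)+O(|x|^{1-d-\ell}),\qquad x\to0 .$$
Here $k_0$ is the inverse Fourier transform of $\mathsf R_0/P_\mu$. It is homogeneous of degree $-d-\ell$.

Apply linear control to $k_1$ with sources $z_0+hx_i$, where $(x_i)_d<0$, and target $z_0+hy$, where $y_d>0$. Multiply by $h^{d+\ell}$ and let $h\to0$. The rescaled boundary converges locally to $\{z_d=0\}$. Its distant parts contribute uniformly little, because the rescaled kernel is $O(|x|^{-d-\ell})$. Thus every potential $u_0$ of $k_0$ with sources in the lower half-space satisfies
$$|u_0(y)|\le C\sup_{z_d=0}|u_0(z)|,\qquad y_d>0.\tag{5.1}$$
By approximation, (5.1) also holds for Schwartz densities on finitely many planes $x_d=\text{const}<0$.

For $t>0$ and $\xi'\ne0$, the Fourier transform of $k_0(\cdot,t)$ is
$$G(t,\xi')=i\,\mathsf R_0(\xi')\sum_{\operatorname{Im}\lambda>0}\operatorname{Res}_\lambda\frac{e^{i\lambda t}}{P_\mu(\xi',\lambda)}.\tag{5.2}$$
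Let $a,a'>0$ and $\chi\in C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$. On the planes $x_d=-a$ and $x_d=-a'$, place the densities with Fourier transforms $\chi\,G(a',\cdot)$ and $-\chi\,G(a,\cdot)$, respectively. At height $t$, their potential has Fourier transform
$$\chi\,\big(G(a')G(t+a)-G(a)G(t+a')\big).$$
This vanishes at $t=0$, so by (5.1) it vanishes for all $t>0$. The translates of $G(\cdot,\xi')$ therefore span a space of dimension at most one.

If $\mathsf R_0(\xi')\ne0$, then by (5.2) this dimension equals the number of roots of $P_\mu(\xi',\cdot)$ in the upper half-plane, counted with multiplicity. Replacing $\xi'$ by $-\xi'$ gives the same bound for the lower half-plane. There are no real roots, so $\mu\le2$.

Suppose in addition that $k$ is real and tends to zero at infinity. Then the polynomial $P(D)k$ is zero. Since $\overline{\hat k(-\xi)}=\hat k(\xi)$ and the reduced denominator is unique up to a constant, we may normalize $P(D)$ to have real coefficients. A real elliptic operator in dimension $d\ge2$ has even order. So, up to sign,
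$$P(\xi)=\xi\cdot\mathbf A\xi+i\,\mathbf b\cdot\xi+c_0$$
with $\mathbf A$ positive definite. If $c_0<0$, then $P$ has a nonzero real root orthogonal to $\mathbf b$, contrary to Lemma 5.1. Hence $c_0\ge0$.

Conversely, if $k$ solves an equation of this form and tends to zero at infinity, the maximum principle gives $\sup_{\mathcal Y}|u|\le\max_{\partial\Omega}|u|$ for every potential. For polynomial $k$ the conclusions below are immediate. We have proved the following.

**Theorem 5.3 (Kernels with linear control).** *Let $d\ge2$ and let $k$ be asymptotically smooth. If $k$ has linear control, then $P(D)k$ is a polynomial on $\mathbb R^d\setminus\{0\}$ for some elliptic $P$ of degree at most two.*

*If $k$ is also real and tends to zero at infinity, then it has linear control if and only if*
$$-\nabla\cdot\mathbf A\nabla k+\mathbf b\cdot\nabla k+c_0k=0\quad\text{on }\mathbb R^d\setminus\{0\}$$
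*for a constant positive definite matrix $\mathbf A$, a vector $\mathbf b\in\mathbb R^d$, and $c_0\ge0$. In this case, linear control holds with $C=1$ and $\nu=0$.*

## 6. Examples

### 6.1. Common kernels

By Lemma 5.1 and the last step of its proof, condition (d) of Theorem 5.2 holds exactly when $\hat k$ is rational away from the origin. This gives the following cases.

1. Gaussians and the kernel $(1+|x|^2)^{-1/2}$ admit no proxy surface with Hölder control. Away from the origin, their Fourier transforms are nonzero and decay at least exponentially.
2. The kernel $|x|^{-\alpha}$, $\alpha>0$, admits one exactly when $d-\alpha$ is a positive even integer. It has linear control exactly when $\alpha=d-2$.
3. The Matérn kernel of smoothness $s_0>0$ admits one exactly when $s_0+d/2$ is an integer. It never has linear control. For example, the test kernel $(1+0.01|x|)e^{-0.01|x|}$ of [20] admits a proxy surface with derivative data in three dimensions, and none in two.

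Theorem 4.6 also covers oscillatory kernels $e^{i\lambda|x|}k_2(x)$ with $\lambda$ real and $k_2$ asymptotically smooth. Each application of $\Delta+\lambda^2$ gains one power of decay, so (H1) holds.

### 6.2. Sharpness

The divergence in Theorem 4.6 can be arbitrarily slow. Let $k_j$ be the decaying fundamental solution of $-\Delta+\lambda_j$, with distinct $\lambda_j\in[1,2]$, and put $k=\sum_ja_jk_j$ with summable $a_j>0$. This kernel is asymptotically smooth. Its Fourier transform is not rational, so it solves no constant-coefficient equation.

By Theorem 5.3 and Proposition 3.2, each partial sum has rank $O(\log^{d-1}(1/\varepsilon))$ with $\nu=0$. Given any function $\zeta(\varepsilon)\to\infty$, we can therefore choose the $a_j$ to decrease so fast that $r_0(\varepsilon)\le\zeta(\varepsilon)\log^{d-1}(1/\varepsilon)$ for all small $\varepsilon$.

Assumption (H1) cannot be omitted. If $\{\xi_j\}$ is dense in the unit ball, then $k(x)=\sum_j\exp(-e^j)e^{i\xi_j\cdot x}$ has $r_0(\varepsilon)=O(\log\log(1/\varepsilon))$. An equation $P(D)k=0$ would force $P(\xi_j)=0$ for all $j$, and hence $P=0$.

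## 7. Conclusion

For asymptotically smooth, translation-invariant kernels in dimension $d\ge2$, a proxy surface can control the whole exterior far field with a Hölder estimate exactly when the kernel solves a constant-coefficient elliptic equation. The same condition characterizes numerical rank $O(\log^{d-1}(1/\varepsilon))$. Among real kernels in this class that vanish at infinity, linear control by boundary values characterizes the second-order equations with a maximum principle.

The results are asymptotic in the accuracy, and they do not rule out good performance of a surface at a fixed tolerance. The proof uses both translation invariance and control over the whole exterior. It does not decide the corresponding questions for a fixed bounded far field or for kernels that are not translation invariant.

## References

[1] F. Andersson and M. Carlsson, *On the Kronecker and Carathéodory–Fejér theorems in several variables*, arXiv:1506.05566, 2015.

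[2] F. E. Browder, *Real analytic functions on product spaces and separate analyticity*, Canad. J. Math., 13 (1961), pp. 650–656.

[3] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[4] H. Cheng, Z. Gimbutas, P. G. Martinsson, and V. Rokhlin, *On the compression of low rank matrices*, SIAM J. Sci. Comput., 26 (2005), pp. 1389–1404.

[5] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989 (background for Subsection 4.6).

[6] T. Goodwill, J. Hoskins, Z. Gimbutas, and B. Wu, *A parametrix for the surface Stokes equation*, arXiv:2602.20395, 2026.

[7] T. Goodwill and O. Melia, *A kernel-independent precorrected-FFT method*, arXiv:2610.12821, 2026.

[8] L. Greengard and V. Rokhlin, *A new version of the fast multipole method for the Laplace equation in three dimensions*, Acta Numer., 6 (1997), pp. 229–269.

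[9] W. Hackbusch, *Hierarchical Matrices: Algorithms and Analysis*, Springer, 2015.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.

[11] M. Jarnicki and P. Pflug, *An extension theorem for separately meromorphic functions with pluripolar singularities*, arXiv:math/0209207, 2002.

[12] M. Lepilov and J. Xia, *Accuracy analysis of the proxy point method with applications to some Toeplitz matrices*, arXiv:2605.24231, 2026.

[13] P. G. Martinsson and V. Rokhlin, *A fast direct solver for boundary integral equations in two dimensions*, J. Comput. Phys., 205 (2005), pp. 1–23.

[14] V. Minden, A. Damle, K. L. Ho, and L. Ying, *Fast spatial Gaussian process maximum likelihood estimation via skeletonization factorizations*, Multiscale Model. Simul., 15 (2017), pp. 1584–1611.

[15] L. D. Pitt, *A Markov property for Gaussian processes with a multidimensional parameter*, Arch. Rational Mech. Anal., 43 (1971), pp. 367–391.

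[16] A. Polishchuk and D. A. Spielman, *Nearly-linear size holographic proofs*, in Proc. 26th ACM Symposium on Theory of Computing, 1994, pp. 194–203.

[17] J. Siciak, *Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$*, Ann. Polon. Math., 22 (1969), pp. 145–171.

[18] Y.-T. Siu, *Techniques of Extension of Analytic Objects*, Marcel Dekker, 1974.

[19] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[20] X. Xing and E. Chow, *Interpolative decomposition via proxy points for kernel matrices*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 221–243.

[21] X. Xing and E. Chow, *Error analysis of an accelerated interpolative decomposition for 3D Laplace problems*, Appl. Comput. Harmon. Anal., 49 (2020), pp. 316–327.

[22] X. Ye, J. Xia, and L. Ying, *Analytical low-rank compression via proxy point selection*, arXiv:1903.08821, 2019.
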